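# A Cut Characterization of Componentwise Errors in Interior Penalty Methods

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how the error of the logarithmic and inverse barrier methods can be distributed among the variables of a large, possibly nonconvex, inequality constrained problem. We assume size-independent bounds on the data, together with size-independent versions of the Mangasarian–Fromovitz constraint qualification and of growth of order $p>1$. The subproblems are solved globally on the region where these assumptions hold. Up to a constant factor, the vector of blockwise errors then satisfies a system of cut inequalities. Conversely, every solution of this system is, up to a constant factor, a lower bound for the errors of some admissible problem. For sparse problems, the worst error in one block is therefore given by a capacity of the sparsity graph. On $d$-dimensional grids it tends to zero uniformly in the size of the problem if and only if $d\le p/(p-1)$.

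## 1 Introduction and Preliminaries

Let $\bar x$ be a local solution of the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid G_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$

and put $D^0=\{x\mid G(x)<0\}$. Interior penalty methods [2] approximate $\bar x$ by a global solution $x_\sigma$ of

$$\text{minimize } \varphi_\sigma(x)=f(x)+\sigma\sum_{i=1}^m b(-G_i(x))\quad\text{subject to } x\in D^0\cap X.\tag{2}$$

Here $b(t)=-\ln t$ (the log-barrier) or $b(t)=1/t$ (the inverse barrier), and $X$ is a region containing $\bar x$ on which our assumptions will be imposed. Throughout, $0<\sigma\le1/4$.

With stopping tests in mind, Izmailov and Solodov [6] looked for computable and sharp bounds on $\|x_\sigma-\bar x\|$ that need neither strict complementarity nor linear independence of the active gradients. They assumed the Mangasarian–Fromovitz constraint qualification (MFCQ) and a growth condition. For the log-barrier and quadratic growth, their estimate is $O(\sigma^{1/2})$ in the convex case and $O(\sigma^{1/2}|\ln\sigma|^{1/2})$ in general.

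The constants in such estimates grow with the problem. Even under convexity, the argument passes through the duality gap $m\sigma$. If (1) consists of many independent copies of a small problem, this gap is shared evenly, and the accuracy of each variable is unaffected by $m$. If the constraints couple the copies, much of the gap might accumulate in a few variables. Whether this can happen decides whether a small value of $\sigma$ is a reliable stopping test for a large problem. We answer this question by describing, up to constants, how large the errors of all the variables can be simultaneously.

Let the variables be grouped into blocks $x_v$, indexed by a finite set $V$. We write $|\cdot|$ for the Euclidean norm and $\|h\|_1=\sum_v|h_v|$. Let $f=\sum_v f_v$, and partition the constraint indices into sets $I_v$. The functions $f_v$ and $G_i$, $i\in I_v$, are said to be *attached to* $v$. For $U\subset V$, put $I_U=\bigcup_{v\in U}I_v$. Let $X=\prod_vX_v$, with each $X_v$ convex and compact.

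The interaction between blocks is described by a symmetric *coupling matrix* $(a_{uv})$, with $a_{uv}\ge0$ and $a_{vv}=1$. Its largest row sum is denoted by $\Delta$. In the *sparse case* all entries are 0 or 1, and the off-diagonal ones are the edges of a graph on $V$.

Our assumptions involve an exponent $p\ge1$ and a constant $K\ge1$.

**(A1)** We have $\Delta\le K$, $|I_v|\le K$ and $\operatorname{diam}X_v\le K$. Each function $g$ attached to $v$ is continuously differentiable, and $|\partial g/\partial x_u|\le Ka_{uv}$ on $X$ for all $u$.

**(A2)** For $x\in X$, let $I(x)=\{j\mid G_j(x)\ge-1/K\}$. For every $x\in X$ and $i\in I(x)$ there is $h$ such that $x+th\in X$ for small $t>0$, and
$$\|h\|_1\le K,\qquad G_i'(x)h\le-1,\qquad G_j'(x)h\le0\quad\forall j\in I(x).$$

**(A3)** We have $\bar x\in D\cap X$ and
$$f(x)\ge f(\bar x)+K^{-1}\sum_v|x_v-\bar x_v|^p\quad\forall x\in D\cap X.$$

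Condition (A2) is a quantitative form of MFCQ; see Proposition 1. For $p=1$ and $p=2$, condition (A3) is linear and quadratic growth, respectively. Some results use one more condition.

**(A4)** For each $g$ attached to $v$, each $x\in X$ and each $\theta\in[0,1]$,
$$g(\bar x+\theta(x-\bar x))\le(1-\theta)g(\bar x)+\theta g(x)+K\theta\sum_ua_{uv}|x_u-\bar x_u|^p.$$

This holds for convex data. With $2K$ in place of $K$, it follows from (A1) when $p=1$. In the sparse case with $1<p\le2$, it holds with $2K$ whenever the gradients are Hölder continuous with exponent $p-1$ and constant $K$, by expanding $g$ at $\bar x$. In particular, for quadratic growth it covers sparse nonconvex problems with Lipschitz derivatives.

All four conditions become weaker as $K$ increases. The letters $c,C$ denote positive constants depending only on $K$ and $p$, and $A\asymp B$ means $cB\le A\le CB$. No constant depends on $|V|$ or on $\sigma$.

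The *error vector* $e(x)$ has components $|x_v-\bar x_v|$. For $e\in\mathbb R^V_+$ and $U\subset V$, put
$$\beta_e(U)=\sum_{v\in U,\ u\notin U}a_{uv}(e_u+e_v).$$
For $\rho\in\mathbb R_+^V$, let $\mathcal P(\rho)$ be the set of $e\in[0,1]^V$ satisfying the *cut inequalities*

$$\sum_{v\in U}e_v^p\le\beta_e(U)+\sum_{v\in U}\rho_v\quad\forall U\subset V.\tag{3}$$

A scalar in place of $\rho$ stands for a constant vector. We treat three cases, with

$$\tau=\begin{cases}\sigma&\text{for the log-barrier under (A1)–(A4),}\\ \sigma|\ln\sigma|&\text{for the log-barrier under (A1)–(A3),}\\ \sigma^{1/2}&\text{for the inverse barrier under (A1)–(A3).}\end{cases}\tag{4}$$

Our main result is that, for $p>1$, one always has $e(x_\sigma)\in C\mathcal P(\tau)$, and that this cannot be improved. Namely, if $K$ is large enough in terms of $\Delta$ and $p$, and $\sigma$ is small, then for every $e\in\mathcal P(\tau)$ some problem satisfying the assumptions has $e(x_\sigma)\ge ce$. The extremal problem depends on $e$ and $\sigma$.

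As an illustration, consider the log-barrier under (A1)–(A4) with $p=2$, on a grid with $N$ vertices. The worst error in a single block has the exact order
$$\min\{(N\sigma)^{1/2},\sigma^{1/4}\},\qquad\min\{(N\sigma)^{1/2},|\ln\sigma|^{-1/2}\},\qquad\min\{(N\sigma)^{1/2},1\}$$
in dimensions one, two, and at least three, respectively.

Earlier analyses of degenerate barrier trajectories concern one fixed problem as $\sigma\to0$. Detailed descriptions under MFCQ, strict complementarity and a strong second-order condition are given in [5, 14], and for semidefinite constraints in [10]. Hölder rates for polynomial problems are obtained in [1]. These works do not give componentwise bounds independent of the size.

Locality has been studied in sensitivity analysis. Shin, Anitescu and Zavala [13], whose graph model we use in the sparse case, prove exponential decay of sensitivity under uniform linear independence and uniform strong second-order sufficiency. Rebeschini and Tatikonda [11] express the sensitivity of convex network flow problems through Green functions of random walks. Both approaches differentiate the solution map, which is not possible under our assumptions.

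We use comparison arguments instead. Correcting a comparison point by Robinson's stability theorem [12] is the method of [6, Theorem 3]. Comparing a minimizer with local modifications of itself is standard in the regularity theory of variational integrals [4], and integrating over level sets is standard for Sobolev inequalities [9]. The converse results rest on Gale's theorem [3], which we use in the following form. Given symmetric capacities $k_{uv}\ge0$ and real demands $d_v$, there is an antisymmetric matrix $\Phi$ with $|\Phi_{vu}|\le k_{uv}$ and $\sum_u\Phi_{vu}\ge d_v$ for all $u,v$ if and only if
$$\sum_{v\in U}d_v\le\sum_{v\in U,\,u\notin U}k_{uv}\quad\forall U\subset V.$$
Thus (3) is equivalent to the existence of $\Phi$ with

$$\Phi_{vu}=-\Phi_{uv},\qquad|\Phi_{vu}|\le a_{uv}(e_u+e_v),\qquad\sum_u\Phi_{vu}\ge e_v^p-\rho_v.\tag{5}$$

In particular, the largest value of a given component over $\mathcal P(\rho)$ can be computed by a convex program in $(e,\Phi)$.

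We next relate (A2) to more familiar conditions.

**Proposition 1.** *In the sparse case, assume (A1), and suppose that for some $\hat x\in X$ and $\varepsilon>0$,*

$$G_i(x)+G_i'(x)(\hat x-x)\le-\varepsilon\quad\forall x\in X,\ \forall i.\tag{6}$$

*Put $\lambda=(1+\varepsilon/(4K^3))^{-1}$ and $S=\max_o\sum_v\lambda^{\operatorname{dist}(o,v)}$, where $\operatorname{dist}$ is the graph distance. Then (A2) holds with the constant $\max\{K,2/\varepsilon,4KS/\varepsilon\}$.*

*Proof.* Given $x$ and $i\in I_o$, put $\pi_v=\lambda^{\operatorname{dist}(o,v)}$ and $h_v=(4/\varepsilon)\pi_v(\hat x_v-x_v)$. This is a feasible direction for $X$, and $\|h\|_1\le4KS/\varepsilon$. For adjacent vertices, $|\pi_u-\pi_v|\le(1/\lambda-1)\pi_v$. Hence, if $j\in I_v$ and $G_j(x)\ge-\varepsilon/2$, then
$$G_j'(x)h\le\frac{4\pi_v}{\varepsilon}\Big(-\frac\varepsilon2+K^3(1/\lambda-1)\Big)=-\pi_v.$$
Since $\pi_o=1$, the assertion follows. $\square$

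On grids of fixed dimension, $S$ is bounded independently of the size. For convex constraints, (6) follows from the Slater condition $G_i(\hat x)\le-\varepsilon$.

For nonconvex constraints, suppose that the gradients have a common modulus of continuity and that MFCQ holds with a margin: $G_i(\bar x)+G_i'(\bar x)\bar\xi\le-\varepsilon_0$ for all $i$, where $|\bar\xi_v|\le1$ for all $v$. Take for $X_v$ the ball of radius $r\le1$ around $\bar x_v$, and take $\hat x=\bar x+r\bar\xi$. The left side of (6) is then at most $-r\varepsilon_0+o(r)$, uniformly. Thus (6) holds for a radius independent of the size.

Section 2 establishes the characterization for the log-barrier, and Section 3 for the inverse barrier. Section 4 computes the resulting bound for a single block in the sparse case.

## 2 Error Estimates for the Log-Barrier Method

Conditions (A1)–(A3) are assumed in the next three statements, which apply to both barriers. By (A1), a function $g$ attached to $v$ satisfies

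$$|g(z)-g(z')|\le K\sum_ua_{uv}|z_u-z'_u|\quad\forall z,z'\in X.\tag{7}$$

Summation gives

$$|f(z)-f(z')|+\sum_i|G_i(z)-G_i(z')|\le C\|z-z'\|_1.\tag{8}$$

We first need Robinson's estimate in the norm $\|\cdot\|_1$.

**Lemma 1.** *Let $z\in X$, and let $\gamma_i\ge-1/K$ for all $i$. Then there is $z'\in X$ with $G(z')\le\gamma$ and*
$$\|z'-z\|_1\le2K\sum_i(G_i(z)-\gamma_i)_+.$$

*Proof.* Let $z'$ minimize $P(x)=\|x-z\|_1+2K\sum_i(G_i(x)-\gamma_i)_+$ over $X$. Every $j$ with $G_j(z')\ge\gamma_j$ belongs to $I(z')$. If $G_i(z')>\gamma_i$ for some $i$, then the derivative of $P$ along the direction $h$ from (A2) is at most $K-2K<0$, which is impossible. Hence $G(z')\le\gamma$, and $\|z'-z\|_1=P(z')\le P(z)$. $\square$

In particular, $D^0\cap X$ is nonempty, and so (2) has a solution.

Fix $x\in X$ and $U\subset V$, and write
$$e=e(x),\qquad\beta=\beta_e(U),\qquad F(U)=\sum_{v\in U}\big(f_v(x)-f_v(\bar x)\big).$$
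Let $\delta_v$ be the sum of $a_{uv}e_u$ over $u\notin U$ if $v\in U$, and over $u\in U$ if $v\notin U$. Then $\sum_v\delta_v=\beta$.

Suppose that $z^1,z^2\in X$ satisfy $|z^1_u-z^2_u|\le e_u$ for all $u$. Let $z$ agree with $z^1$ on $U$ and with $z^2$ elsewhere. Then $z\in X$, and by (7), for $g$ attached to $v$,

$$|g(z)-g(z^1)|\le K\delta_v\ \text{ if } v\in U,\qquad|g(z)-g(z^2)|\le K\delta_v\ \text{ if } v\notin U.\tag{9}$$

We now restrict the growth condition to $U$.

**Proposition 2.** *For every $x\in X$ and $U\subset V$,*
$$\sum_{v\in U}e_v^p\le KF(U)+C\Big(\beta+\sum_{i\in I_U}G_i(x)_+\Big).$$

*Proof.* Let $z$ agree with $x$ on $U$ and with $\bar x$ elsewhere. By (9) and the feasibility of $\bar x$,
$$f(z)-f(\bar x)\le F(U)+K\beta,\qquad\sum_iG_i(z)_+\le\sum_{i\in I_U}G_i(x)_++K^2\beta.$$
Take $z'\in D\cap X$ from Lemma 1 with $\gamma=0$. The function $t^p$ is Lipschitz on $[0,K]$, so (A3) and (8) give
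$$\sum_{v\in U}e_v^p\le\sum_v|z'_v-\bar x_v|^p+C\|z'-z\|_1\le K\big(f(z)-f(\bar x)\big)+C\|z'-z\|_1.$$
Inserting the preceding bounds and the estimate of Lemma 1 completes the proof. $\square$

Next we restrict the optimality of $x_\sigma$ to $U$.

**Proposition 3.** *Let $x=x_\sigma$, $s_i=-G_i(x)$ and $\bar s_i=-G_i(\bar x)$. Let $\kappa>0$ and $\theta\in[0,1/2]$, and assume (A4) if $\theta>0$. Put*
$$\hat s_i=(1-\theta)\bar s_i+\theta s_i+\kappa,\quad i\in I_U.$$
*If $B\ge0$ and $\sigma(b(\hat s_i)-b(s_i))\le B$ for all $i\in I_U$, then*
$$F(U)\le C\Big(\theta\sum_{v\in U}e_v^p+\beta+(\kappa+B)|U|\Big).$$

*Proof.* Put $\hat s_i=s_i$ for $i\notin I_U$. Let $z$ agree with $\bar x+\theta(x-\bar x)$ on $U$ and with $x$ elsewhere. Define
$$\omega_v=K\delta_v+K\theta\sum_ua_{uv}e_u^p+\kappa\quad(v\in U),\qquad\omega_v=K\delta_v\quad(v\notin U),$$
and let $\Omega=\sum_v\omega_v$. Splitting the inner sum into $u\in U$ and $u\notin U$, and using $e_u\le K$, we get

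$$\Omega\le C\Big(\theta\sum_{v\in U}e_v^p+\beta+\kappa|U|\Big).\tag{10}$$

By (9), and by (A4) if $\theta>0$,
$$f(z)-f(x)\le-(1-\theta)F(U)+\Omega,\qquad G_i(z)\le-\hat s_i+\omega_v\quad(i\in I_v).$$

Apply Lemma 1 with $\gamma_i=-\min\{\hat s_i,1/K\}$. It gives $z'\in D^0\cap X$ with $\|z'-z\|_1\le C\Omega$, whose slacks $s_i'=-G_i(z')$ are at least $\min\{\hat s_i,1/K\}$. If $s_i'<\hat s_i$, both numbers lie in $[1/K,\infty)$, where $|b'|\le K^2$. Since $b$ is decreasing, for every $i\in I_v$ we obtain
$$b(s_i')-b(\hat s_i)\le K^2(\hat s_i-s_i')_+\le K^2\big(\omega_v+|G_i(z')-G_i(z)|\big).$$
By (8), the right sides sum to at most $C\Omega$, and $f(z')\le f(z)+C\Omega$. Therefore
$$0\le\varphi_\sigma(z')-\varphi_\sigma(x)\le-(1-\theta)F(U)+C\Omega+KB|U|,$$
and (10) yields the assertion. $\square$

For the rest of this section, $b$ is the log-barrier.

**Theorem 1.** *Assume (A1)–(A3) with $p\ge1$, and let $x_\sigma$ solve (2). Put $\tau=\sigma|\ln\sigma|$, or $\tau=\sigma$ if (A4) also holds. Then $e=e(x_\sigma)$ satisfies*

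$$\sum_{v\in U}e_v^p\le C\big(\beta_e(U)+\tau|U|\big)\quad\forall U\subset V.\tag{11}$$

*Consequently, if $p>1$, then $e(x_\sigma)\in C\mathcal P(\tau)$.*

*Proof.* We use Proposition 3 with $\kappa=\sigma$. Without (A4), take $\theta=0$. By (7), $s_i\le\bar s_i+K^3$, so $s_i/\hat s_i\le K^3/\sigma$. Thus $B=\sigma\ln(K^3/\sigma)$ is admissible, and Propositions 2 and 3 give (11).

Under (A4), take $\theta>0$. Since $\hat s_i\ge\theta s_i$, we may use $B=\sigma\ln(1/\theta)$. The two propositions give
$$\sum_{v\in U}e_v^p\le C\theta\sum_{v\in U}e_v^p+C\beta_e(U)+C\sigma\big(1+\ln(1/\theta)\big)|U|,$$
where $C\ge1$ does not depend on $\theta$. Choosing $\theta=1/(2C)$ proves (11).

Finally, let $p>1$ and $M=\max\{K,C^{1/(p-1)}\}$, with $C$ from (11). Then $e/M\in\mathcal P(\tau)$. $\square$

The single cut $U=V$ gives a bound on the total error. For $p=2$ it recovers the rate in [6, Theorem 3], and in the sparse case it removes the logarithm when the derivatives are Lipschitz. The other cuts limit how the error can concentrate. We now show that there are no further limits.

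**Theorem 2.** *Let $p>1$, and let a coupling matrix be given. There are $K_0$, depending only on $\Delta$ and $p$, and $c_0,\sigma_0>0$, depending only on $p$, with the following properties.*

(i) *For every $\sigma$ and every $e\in\mathcal P(\sigma)$, there is a problem with a convex separable objective and linear constraints that satisfies (A1)–(A4) with $K=K_0$ and has*
$$e_v\le|(x_\sigma)_v-\bar x_v|\le e_v+\sigma\quad\forall v.$$

(ii) *For every $\sigma\le\sigma_0$ and every $e\in\mathcal P(\sigma|\ln\sigma|)$, there is a problem that satisfies (A1)–(A3) with $K=K_0$ and has $e(x_\sigma)\ge c_0e$ for every solution of (2). If $p\ge4$ is an even integer, its data are polynomials of degree at most $p$.*

*Proof.* Given $\tau>0$ and $e\in\mathcal P(\tau)$, take $\Phi$ from (5). Define linear functions of $w\in\mathbb R^V$ by
$$t_v(w)=\sum_{u\ne v}\Phi_{vu}\frac{w_u+w_v}{e_u+e_v}-e_v^{p-1}w_v,$$
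omitting the terms with $e_u+e_v=0$. By (5),

$$t_v(e)\ge-\tau,\qquad\sum_vt_v(w)=-\sum_ve_v^{p-1}w_v.\tag{12}$$

The coefficient of $w_u$ in $t_v$ has modulus at most $a_{uv}$ for $u\ne v$, and at most $\Delta$ for $u=v$. Also, $|t_v|\le4\Delta$ on $[-2,2]^V$.

(i) Take $\tau=\sigma$, $\eta=1/2$ and $x_v=(w_v,y_v)\in\mathbb R^2$. Consider

$$\begin{aligned}&\text{minimize }\sum_v\Big(\frac\eta p|w_v|^p+(1+\eta)y_v\Big)\\&\text{subject to } -y_v\le0,\quad t_v(w)-t_v(e)-\tau-y_v\le0\quad(v\in V),\end{aligned}\tag{13}$$

with $X_v=[-2,2]\times[-Y,Y]$ and $Y=4\Delta+2$.

By (12), $\bar x=0$ is feasible. Condition (A3) holds because $y_v^p\le Y^{p-1}y_v$ on $D\cap X$. Conditions (A1) and (A4) are clear. If $y_v=Y$, both constraint functions attached to $v$ are at most $-2$. Otherwise the unit vector of $y_v$ serves as $h$ in (A2) for both.

At the point $w=e$, $y\equiv\tau$, the two slacks at each vertex are $\tau$ and $2\tau$, and

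$$-\sigma b'(\tau)=1,\qquad-\sigma b'(2\tau)=\eta.\tag{14}$$

Hence $\partial\varphi_\sigma/\partial y_v=0$ there. By (12), also $\partial\varphi_\sigma/\partial w_v=\eta e_v^{p-1}-\eta e_v^{p-1}=0$. Since $\varphi_\sigma$ is strictly convex, this point is its unique minimizer on $D^0$. It lies in $X$, which proves (i).

(ii) Put $\alpha=2$ if $p>2$, and $\alpha=(1+p)/2$ otherwise. Let $\nu=1-\alpha/p>0$, and define $r$ by $(2r)^p=\nu\sigma|\ln\sigma|/2$. For small $\sigma$ we have $\sigma^{1/p}\le r\le1/2$. Consider the constraints

$$-\xi\le0,\qquad|\xi|^p-\zeta\le0,\qquad r^{\alpha-1}\xi-|\xi|^\alpha-\zeta\le0\tag{15}$$

in two scalar variables. Let $\psi(\xi,\zeta)$ be their log-barrier function for the objective $\zeta$.

On the domain of $\psi$, each slack is at most $1+2\zeta$. So $\psi\ge\zeta-6\sigma\zeta\ge\zeta/2$ for $\sigma\le1/12$, and $\psi$ has a global minimizer $(\xi^*,\zeta^*)$. If $\xi\le r$, the last two slacks are at most $\zeta$, whence
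$$\psi(\xi,\zeta)+\sigma\ln(2r)\ge\zeta-2\sigma\ln\zeta\ge2\sigma|\ln\sigma|.$$
At the point $(2r,(2r)^p+\sigma)$, the last slack is at least $(2^\alpha-2)\sigma^{\alpha/p}$. At that point, therefore,
$$\psi+\sigma\ln(2r)\le(2-\nu/2)\sigma|\ln\sigma|+\sigma-\sigma\ln(2^\alpha-2).$$
For small $\sigma$ the second value is the smaller one. Hence $\xi^*>r$ and
$$r^p<\zeta^*\le2\psi(\xi^*,\zeta^*)\le6\sigma|\ln\sigma|\le1.$$

Let $c_0^p=2^{-p-1}\nu$. Then $c_0e\in\mathcal P(r^p)\subset\mathcal P(\zeta^*)$. Rename $c_0e$ as $e$, and construct $t_v$ with $\tau=\zeta^*$.

We modify (13) as follows. Add variables $\xi_v,\zeta_v$ subject to (15), add $\sum_v\zeta_v/2$ to the objective, and replace the second constraint by
$$t_v(w)-t_v(e)+\zeta_v-\zeta^*-\sigma-y_v\le0.$$
Define $X_v$ by
$$|w_v|\le2,\qquad|\xi_v|\le2,\qquad|\zeta_v|\le Z=2^p+2,\qquad|y_v|\le4\Delta+2+Z.$$
The origin is feasible, and (A1) holds. So does (A3), since $y_v\ge0$ and $\zeta_v\ge|\xi_v|^p$ on $D$.

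For (A2), move $(\xi_v,\zeta_v,y_v)$ in the direction $(1,A,A+1)$, where $A=p2^p+2$. Replace a component by zero when that variable is at its upper bound. Each constraint function attached to $v$ then either is at most $-2$ or decreases at a rate of at least 1. The constraints attached to other vertices do not change.

Finally, bound the two barrier terms involving $y_v$ from below by their tangents at the slacks $\sigma$ and $2\sigma$. By (12),
$$\varphi_\sigma\ge\text{const}+\sum_v\Big(\frac1{2p}|w_v|^p-\frac12e_v^{p-1}w_v+\psi(\xi_v,\zeta_v)\Big).$$
The point with $w_v=e_v$, $y_v=\sigma$ and $(\xi_v,\zeta_v)=(\xi^*,\zeta^*)$ lies in $X$, gives equality, and minimizes the right side. Thus it solves (2). Every other solution must also minimize the right side, and so has $w=e$. $\square$

Assertion (ii) shows that the logarithm cannot be removed from estimates that are uniform over the problems satisfying (A1)–(A3).

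In practice, (2) is solved only approximately. When the Lagrangian $L(x,\mu)=f(x)+\langle\mu,G(x)\rangle$ is convex in $x$, the cut inequalities extend to arbitrary points, with local residuals in place of $\tau$. Put $q=p/(p-1)$.

**Theorem 3.** *Assume (A1)–(A3) with $p>1$. Let $x\in X$ and $\mu\in[0,K]^m$, and suppose that $L(\cdot,\mu)$ is convex on $X$. Then $e(x)\in C\mathcal P(\rho)$, where*
$$\rho_v=\Big|\frac{\partial L}{\partial x_v}(x,\mu)\Big|^q+\sum_{i\in I_v}\big(|\mu_iG_i(x)|+G_i(x)_+\big).$$

*Proof.* Let $z$ agree with $\bar x$ on $U$ and with $x$ elsewhere. By convexity, (9) and $G(\bar x)\le0$,
$$-\sum_{v\in U}\Big|\frac{\partial L}{\partial x_v}(x,\mu)\Big|e_v\le L(z,\mu)-L(x,\mu)\le-F(U)+\sum_{i\in I_U}|\mu_iG_i(x)|+C\beta.$$
Insert the resulting bound for $F(U)$ into Proposition 2, and apply Young's inequality in the form $Kae_v\le e_v^p/2+Ca^q$. This gives (11) with $\sum_{v\in U}\rho_v$ in place of $\tau|U|$. Now rescale as in Theorem 1. $\square$

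The convexity assumption cannot simply be omitted. Consider minimizing $y$ subject to $y\ge\xi^2$ and $y\ge2r\xi-\xi^2$. On a suitable box, this problem satisfies (A1)–(A4) with $p=2$ and $\bar x=0$, uniformly in $r\in(0,1]$. Yet $(r,r^2)$ has zero residual for $\mu=(0,1)$.

## 3 Error Estimates for the Inverse-Barrier Method

For $b(t)=1/t$, the same arguments give estimates in terms of $\sigma$ alone. Condition (A4) is not needed, and convex problems already exhibit the worst behavior.

**Theorem 4.** *Let $b$ be the inverse barrier, and let $\tau=\sigma^{1/2}$.*

(i) *Under (A1)–(A3), every solution of (2) satisfies (11). If $p>1$, then $e(x_\sigma)\in C\mathcal P(\tau)$.*

(ii) *If $p>1$, then for every $e\in\mathcal P(\tau)$ there is a problem with a convex separable objective and linear constraints that satisfies (A1)–(A4) with $K=K_0(\Delta,p)$ and has $e_v\le|(x_\sigma)_v-\bar x_v|\le e_v+\tau$ for all $v$.*

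*Proof.* For (i), take $\theta=0$ and $\kappa=\tau$ in Proposition 3. Since $b>0$ and $\sigma b(\hat s_i)\le\sigma/\tau=\tau$, we may use $B=\tau$. Then argue as in Theorem 1.

For (ii), use problem (13) with $\eta=1/4$. Relations (14) hold again, and the rest of the proof of Theorem 2(i) is unchanged. $\square$

## 4 Error Estimates for a Single Block

This section concerns the sparse case, and $E$ denotes the set of edges. Except in Proposition 4, we assume $p>1$ and put $q=p/(p-1)$. For $\chi\in\mathbb R^V$ and $o\in V$, define
$$\mathcal E_\rho(\chi)=\sum_{\{u,v\}\in E}|\chi_u-\chi_v|^q+\sum_v\rho_v|\chi_v|^q,\qquad\operatorname{cap}_\rho(o)=\inf\{\mathcal E_\rho(\chi)\mid\chi_o=1\}.$$
For quadratic growth, this capacity is found from one linear system. If $\mathcal L$ is the graph Laplacian, then
$$\operatorname{cap}_\tau(o)=1/[(\mathcal L+\tau I)^{-1}]_{oo}.$$

Fix one of the three cases in (4), and fix $K\ge K_0$. Let $W_o(\sigma)$ be the supremum of $|(x_\sigma)_o-\bar x_o|$ over all problems on the given graph that satisfy the assumptions of that case, and over all solutions of (2). In the second case of (4), let $\sigma\le\sigma_0$.

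**Theorem 5.** *Every $e\in\mathcal P(\rho)$ satisfies*

$$\sum_v\chi_v^qe_v^p\le C\mathcal E_\rho(\chi)\quad\forall\chi\ge0.\tag{16}$$

*Moreover, for every vertex $o$,*
$$W_o(\sigma)\asymp\operatorname{cap}_\tau(o)^{1/p}.$$

*Proof.* For $\pi\in\mathbb R_+^V$, apply (3) to $U=\{v\mid\pi_v>t\}$ and integrate over $t>0$. This gives

$$\sum_v\pi_ve_v^p\le\sum_v\sum_{u\sim v}e_v|\pi_u-\pi_v|+\sum_v\rho_v\pi_v.\tag{17}$$

Take $\pi=\chi^q$, and write $a=|\chi_u-\chi_v|$. We have $e_v\le1$ and $(q-1)p=q$, so Young's inequality yields
$$e_v|\chi_u^q-\chi_v^q|\le q2^{q-1}\big(e_v\chi_v^{q-1}a+a^q\big)\le\frac1{2K}e_v^p\chi_v^q+Ca^q.$$
All degrees are less than $K$, and (16) follows. In particular, $e_o^p\le C\operatorname{cap}_\rho(o)$. By Theorems 1 and 4, this proves the upper bound for $W_o$.

For the lower bound, by Theorems 2 and 4 it suffices to find $e\in\mathcal P(\tau)$ with $e_o^p\ge c\Gamma$, where $\Gamma=\operatorname{cap}_\tau(o)$. Testing with the indicator of $o$ shows that $\Gamma\le K$. Let $\chi$ attain the capacity; by truncation, $0\le\chi\le1$. For adjacent $u,v$, put
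$$J_{vu}=|\chi_v-\chi_u|^{q-1}\operatorname{sign}(\chi_v-\chi_u).$$
Then
$$\sum_{u\sim v}J_{vu}+\tau\chi_v^{q-1}=\Gamma\,\mathbf 1_{v=o}.$$
For $v\ne o$, this is the optimality condition for $\chi$. The value at $o$ is identified by multiplying the left side by $\chi_v$ and summing over $v$.

Define
$$\Phi_{vu}=J_{vu}\Big(2-\frac{\chi_u+\chi_v}2\Big),\qquad\tilde e_v=\Big(\Gamma\,\mathbf 1_{v=o}+\sum_{u\sim v}|J_{vu}|^p\Big)^{1/p}.$$
The matrix $\Phi$ is antisymmetric, and $|\Phi_{vu}|\le2|J_{vu}|\le\tilde e_u+\tilde e_v$. Since $J_{vu}(\chi_v-\chi_u)=|J_{vu}|^p$,
$$\sum_{u\sim v}\Phi_{vu}=(2-\chi_v)\big(\Gamma\,\mathbf 1_{v=o}-\tau\chi_v^{q-1}\big)+\frac12\sum_{u\sim v}|J_{vu}|^p\ge\frac12\tilde e_v^{\,p}-2\tau.$$
Summation over $v\in U$ gives
$$\sum_{v\in U}\tilde e_v^{\,p}\le2\beta_{\tilde e}(U)+4\tau|U|.$$
Also $\tilde e_v^{\,p}\le2K$ for all $v$, and $\tilde e_o^{\,p}\ge\Gamma$. Rescaling as in Theorem 1 produces the required vector. $\square$

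An infinite connected graph of bounded degree is called *$q$-parabolic* [15] if
$$\Gamma_\infty=\inf\{\mathcal E_0(\chi)\mid\chi\text{ finitely supported},\ \chi_o=1\}=0.$$
For $q=2$, this is equivalent to recurrence of the simple random walk [7].

**Corollary 1.** *Let an infinite connected graph of bounded degree be exhausted by an increasing sequence of finite induced subgraphs containing $o$. Let $W_o^k(\sigma)$ refer to the $k$th subgraph, with a common $K\ge K_0$. Then $\sup_kW_o^k(\sigma)\to0$ as $\sigma\to0+$ if and only if the infinite graph is $q$-parabolic.*

*Proof.* Restricting a finitely supported $\chi$ to the subgraphs shows that
$$\limsup_{\tau\to0+}\ \sup_k\operatorname{cap}^k_\tau(o)\le\Gamma_\infty.$$
Conversely, fix $\tau>0$. A subsequence of the minimizers defining $\operatorname{cap}_\tau^k(o)$ converges pointwise to some $\chi$. By Fatou's lemma, $\mathcal E_\tau(\chi)\le\sup_k\operatorname{cap}^k_\tau(o)$, so $\chi\in\ell^q$. Finitely supported functions are dense in $\ell^q$, and $\mathcal E_0$ is continuous there because the degrees are bounded. Hence $\Gamma_\infty\le\sup_k\operatorname{cap}^k_\tau(o)$. Now apply Theorem 5. $\square$

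It is classical that $\mathbb Z^d$ is $q$-parabolic exactly when $d\le q$ [8]. The next result gives the corresponding rates. The capacity calculation is of a standard kind, and we include it for completeness.

**Corollary 2.** *On the grid $V=\{1,\dots,\ell\}^d$ with $N=\ell^d$ vertices, for every $o\in V$,*
$$W_o(\sigma)^p\asymp\min\{N\tau,H(\tau)\},\qquad H(\tau)=\begin{cases}\tau^{1-d/q}&\text{if } d<q,\\|\ln\tau|^{1-d}&\text{if } d=q,\\1&\text{if } d>q.\end{cases}$$

*Proof.* We estimate $\operatorname{cap}_\tau(o)$, noting that $\tau\le1/2$. Put $R=\tau^{-1/q}$. The function $\chi\equiv1$ gives the upper bound $N\tau$. In the three cases, the upper bound $CH(\tau)$ is given respectively by
$$\Big(1-\frac{\operatorname{dist}(o,v)}R\Big)_+,\qquad\Big(1-\frac{\ln(1+\operatorname{dist}(o,v))}{\ln(1+R)}\Big)_+,\qquad\mathbf 1_{v=o}.$$
Here we use that at most $C(1+j)^{d-1}$ vertices lie at distance $j$ from $o$.

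For the lower bound, let $\chi_o=1$ and $\mathcal E=\mathcal E_\tau(\chi)$. Choose cubes $\{o\}=Q_0\subset\dots\subset Q_k\subset V$, where $Q_j$ has side $2^j$ and $2^k\le\min\{\ell,R\}<2^{k+1}$. Let $M_j$ be the mean of $\chi$ over $Q_j$. The $\ell^1$ Poincaré inequality on $Q_j$ gives

$$|M_j-M_{j-1}|\le C2^{j(1-d)}\sum_{\{u,v\}\in E,\ u,v\in Q_j}|\chi_u-\chi_v|.\tag{18}$$

By Hölder's inequality, the right side is at most $C2^{j(1-d/q)}\mathcal E^{1/q}$. If $d\ne q$, we sum this geometric progression.

If $d=q$, then $d\ge2$, and we sum (18) before applying Hölder's inequality. An edge that first appears in $Q_j$ receives total weight at most $C2^{j(1-d)}$, and there are at most $d2^{jd}$ such edges. Since $(d-1)p=d$, the sum is at most $Ck^{1/p}\mathcal E^{1/q}$.

In all cases we obtain $|1-M_k|^q\le C\mathcal E/H(\tau)$. Moreover,
$$|M_k|^q\le\frac{\mathcal E}{\tau2^{kd}}\le\frac{C\mathcal E}{\min\{N\tau,\tau^{1-d/q}\}},$$
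and $\tau^{1-d/q}\ge cH(\tau)$. One of $|M_k|$ and $|1-M_k|$ is at least $1/2$, so $\mathcal E\ge c\min\{N\tau,H(\tau)\}$. $\square$

Thus, when $d>q$ and $N\tau\le1$, a fixed fraction of the bound on the total error can be concentrated in one block. Local averages behave better. Let $Q$ be a cube of side $R\ge\tau^{-1/q}$, and take $\chi=(1-\operatorname{dist}(\cdot,Q)/R)_+$ in (16). It follows that the mean of $|(x_\sigma)_v-\bar x_v|^p$ over $Q$ is at most $C\tau$, in every dimension.

The problems in Theorem 2 are tuned to $\sigma$. Uniform convergence also fails for a plain network model whose data do not depend on $\sigma$.

*Example 1.* Let $T$ be the signed vertex–edge incidence matrix of the graph. With $z\in\mathbb R^E$, $y\in\mathbb R^V$ and $w\in\mathbb R$, consider
$$\text{minimize }\ \tfrac12|z|^2+\tfrac12w^2+\sum_vy_v\quad\text{subject to }\ y_v\ge0,\quad y_v\ge(Tz)_v+w\mathbf 1_{v=o}.$$
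The solution is zero. Assign $w$ to $o$, and assign each edge variable to one of its endpoints. Then (A1)–(A4) hold with $p=2$ on a box chosen as for (13).

Let $\mu_v\in(0,1)$ be the log-barrier multiplier of the second constraint, and put $\chi_v=1-2\mu_v$. Stationarity of $\varphi_\sigma$ gives $z=-T^{\mathsf T}\mu$, $w=-\mu_o$, and
$$(\mathcal L\mu)_v+\mu_o\mathbf 1_{v=o}=\frac{\sigma\chi_v}{\mu_v(1-\mu_v)}.$$
Multiplying by $\chi_v$ and summing yields
$$\mu_o\chi_o\ge\tfrac12\mathcal E_\sigma(\chi)\ge\tfrac12\operatorname{cap}_\sigma(o)\chi_o^2.$$
Either $\mu_o\ge1/4$ or $\chi_o>1/2$. Hence $|w|\ge\frac14\min\{1,\operatorname{cap}_\sigma(o)\}$. On three-dimensional grids, this error stays above an absolute positive constant for as long as $\sigma\ge1/N$.

Under linear growth, the concentration disappears on grids of every dimension.

**Proposition 4.** *In the sparse case, assume (A1)–(A3) with $p=1$. Let $\tau=\sigma$ for the log-barrier and $\tau=\sigma^{1/2}$ for the inverse barrier. There is $\lambda\in(0,1)$, depending only on $K$, such that every solution of (2) satisfies*
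$$|(x_\sigma)_o-\bar x_o|\le C\tau\sum_v\lambda^{\operatorname{dist}(o,v)}.$$

*Proof.* Condition (A4) is automatic, so (11) holds. Integrate it as in (17), with $\pi_v=\lambda^{\operatorname{dist}(o,v)}$. This gives
$$\sum_v\pi_ve_v\le CK(1/\lambda-1)\sum_v\pi_ve_v+C\tau\sum_v\pi_v.$$
Choose $\lambda$ so that $CK(1/\lambda-1)=1/2$. $\square$

## 5 Concluding Remarks

Under uniform MFCQ and growth of order $p>1$, the cut inequalities (3) describe the worst-case errors of both barrier methods, simultaneously in all components and up to constants. The choice of barrier and the failure of convexity affect only the scalar $\tau$. The way the error can spread depends only on the coupling matrix and on $p$.

This has a direct consequence for stopping tests. Consider the log-barrier under (A1)–(A4) with quadratic growth. On a chain of any length, accuracy $\epsilon$ in every block is guaranteed once $\sigma\le c\epsilon^4$. On a three-dimensional grid with $N$ vertices, the same guarantee for small $\epsilon$ requires $\sigma=O(\epsilon^2/N)$.

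The results have three limitations. First, unless the Lagrangian is convex, they concern global solutions of (2). Second, sharpness refers to the worst case over a class of problems; the question in [6] of whether the logarithm is needed for one fixed problem with merely continuous derivatives is not addressed here. Third, equality constraints are not treated.
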